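\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Sc}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{convention}[theorem]{Convention}

\begin{document}
\title{Gaussian elimination for stable flexible systems\\ of finite type and unlimited size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flexible system consists of linear inclusions whose data are real numbers with error terms, given by neutrices of nonstandard analysis. Tran and van den Berg solved the systems of standard size in closed form, by reduction to increasing row-echelon form. We allow unlimited numbers of inclusions and unknowns. Our systems are of finite type: their neutrices are internally given multiples of a standard number of basic neutrices. When these are stable, that is, invariant under multiplication by the number $n$ of unknowns, we give a necessary and sufficient condition for Gaussian elimination to reach a well-conditioned increasing row-echelon form. The neutrices of this form are invariants of the system, and we express them by minors. For unlimited $n$ and definable neutrices, all systems of a given type have an increasing row-echelon form exactly when the non-zero basic neutrices are stable and at most one in number. For a solution in closed form the corresponding number is two.
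\end{abstract}

\section{Introduction}

This article concerns large linear systems with imprecise data. An imprecision is represented by a \emph{neutrix}, a convex additive group of nonstandard reals, and an imprecise value by an \emph{external number}, a translate of a neutrix. Linear inclusions with such data form a \emph{flexible system} \cite{JB}.

Non-singular flexible systems were treated in \cite{JB}, \cite{TBpar} and \cite{TJB}. The most general result known to us is the Main Theorem of Tran and van den Berg \cite{TB}. For standard numbers $m$ of inclusions and $n$ of unknowns, it states that Gaussian elimination leads to an equivalent system in row-echelon form whose neutrices $C_1\subseteq\dots\subseteq C_r$ increase. This yields a test for consistency and a closed form for the solution. The rank $r$ and the number of non-zero $C_k$ are independent of the choices made.

The restriction to standard size excludes, for instance, discretizations with infinitesimal step. It is essential to the method of \cite{TB}: an unlimited succession of its elimination steps may change the solution set, although no single step does (Example \ref{ex}).

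We let $m$ and $n$ be arbitrary. We assume \emph{finite type}: the neutrices on the right-hand side, and those of the constraints caused by errors in the coefficients, are internally given multiples of $\{0\},N_1,\dots,N_s$, with $s$ standard. We also assume \emph{stability}, which means $nN_t=N_t$ for all $t$. Both assumptions hold automatically in the setting of \cite{TB}. Under them our Main Theorem says that a well-conditioned increasing row-echelon form can be reached if and only if a greedy rule, stated in terms of minors, has an internal orbit. The solution is then given in closed form. Each $C_k$ is an invariant and is given by an explicit formula, which strengthens \cite{TB} also for standard size. The criterion is always met if $n$ is standard or $s\leq1$, and there is no condition on $m$.

A second theorem shows that, for definable neutrices, these cases are optimal. Let $n$ be unlimited. Every unstable neutrix is the error term of a system without closed form. With two stable neutrices a closed form exists for all consistent systems, but the increasing row-echelon form may fail. With three, the closed form may fail as well. We give no criterion for individual systems which are unstable or not of finite type.

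In standard dimension, the decomposition of a neutrix into scalar neutrices and the notion of thickness are due to van den Berg \cite{Berg}. Chernikov and Mennen \cite{CM} obtain a structure theorem and a Helly theorem over valued fields, again in a fixed finite dimension. Our formula for $C_k$ is modelled on the Smith normal form, and the greedy rule resembles the one for valuated bimatroids \cite{Murota}.

For real matrices, pivots of nearly maximal local volume are a classical tool \cite{Pan}, as is sampling by volume \cite{DRVW}. Shah and Urschel \cite{SU} show that complete pivoting can have quasi-polynomial growth, whereas some order of the rows always gives polynomial growth. We choose pivots by means of stochastic domination theorems of Lyons \cite{Lyons} and of Borcea, Br\"and\'en and Liggett \cite{BBL}. We claim no novelty for polynomial bounds on the factors of a single real matrix. The issue here is to find one order which respects several neutrices at once, while their comparison is an external relation. Our counterexamples adapt the classical lower bounds for projections based on flat orthogonal matrices \cite{Sob}, and the two-dimensional blocks used to construct nuclear spaces without basis \cite{MZ}.

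Section \ref{secprel} fixes the terminology, and Section \ref{secmain} states the results. Section \ref{secalg} contains two tools on neutrices. The pivots are chosen in Section \ref{secstrat}, the criterion is shown to be necessary in Section \ref{secnec}, and Section \ref{secproof} assembles the proof of the Main Theorem. Optimality is proved in Section \ref{secopt}.

\section{Preliminaries}\label{secprel}

\subsection{Stable neutrices}

As in \cite{TB} we work in the theory $HST$ \cite{KR}, and $\R$ and $\N$ denote the internal sets of real and natural numbers. A \emph{neutrix} is a convex additive subgroup of $\R$. Examples are the set $\pounds$ of limited numbers and the set $\oslash$ of infinitesimals. Neutrices are totally ordered by inclusion. We write $A:B=\{\lambda\in\R\mid\lambda B\subseteq A\}$ and put $N/0=\R$.

\begin{convention}
The integers $m,n\geq1$ may be unlimited. Real vectors, real matrices, bases and linear subspaces are internal, so that classical theorems apply to them. We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. For a matrix $G$, the submatrix with rows in $I$ is $G_I$, the submatrix with rows in $I$ and columns in $J$ is $G_{I,J}$, and $G^{(k)}=G_{[k],[k]}$. Finally $\vol(G_I)=\det(G_IG_I^T)^{1/2}$.
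\end{convention}

\begin{definition}
A real number $\lambda$ is \emph{moderate} if $|\lambda|\leq(2n)^c$ for some standard $c$. A neutrix $N$ is \emph{stable} if $nN=N$.
\end{definition}

If $N$ is stable, then $\lambda N\subseteq N$ for every moderate $\lambda$. An internal finite sequence has a term of largest absolute value. Hence an internal sum of a moderate number of elements of $N$ lies in $N$, and a vector of moderate dimension has all its coordinates in $N$ if and only if its norm is in $N$. We use these facts without further mention.

For standard $n$, moderate means limited and every neutrix is stable. For unlimited $n$, the moderate numbers form a stable neutrix, and so do the numbers smaller in absolute value than all standard powers of $1/n$. In this case $\pounds$ and $\oslash$ are unstable, but $N:\pounds=N:\oslash=N$ for every stable $N$.

\subsection{Flexible systems of finite type}

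Let $\A=(a_{ij}+A_{ij})_{m\times n}$ and $\B=(b_i+B_i)_{i\leq m}$, where the $A_{ij}$ and $B_i$ are neutrices, $P=(a_{ij})$ is a real matrix and $b$ is a real vector. Any real matrix whose entries belong to those of $\A$ is a \emph{representative matrix}. A vector $x\in\R^n$ solves the \emph{flexible system} $\A|\B$ if $P'x\in\B$ for every representative matrix $P'$. For standard size this is the definition of \cite{TB}. We denote the solution set by $\xi$. The solution set of the \emph{homogeneous system}, in which $b=0$, is denoted by $M$. Its \emph{linear part} is $\{x\mid\R x\subseteq M\}$. Two systems are \emph{$H$-equivalent} if the permutation matrix $H$ maps the solution set of the first onto that of the second.

\begin{definition}
A \emph{scale} is a list $\Sc=(N_0,\dots,N_s)$ of neutrices different from $\R$, where $s$ is standard, $N_0=\{0\}$, and no member is a positive multiple of another. It is \emph{stable} if all its members are. The indices $0,\dots,s$ are called \emph{colours}. The system $\A|\B$ is \emph{of type $\Sc$} if the family formed by the $B_i$ and the $B_i:A_{ij}$ can be written as $(N_{\tau(\iota)}/w_\iota)_\iota$, with internal maps $\tau$ and $w\geq0$. It is \emph{of finite type} if this holds for some scale.
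\end{definition}

Every system of standard size is of finite type. More generally, so is a system whose $A_{ij}$ and $B_i$ are internally given multiples of a standard number of neutrices, since $(\lambda N):(\lambda'N')=(\lambda/\lambda')(N:N')$ for $\lambda,\lambda'>0$. If the $B_i$ are stable, so are the $B_i:A_{ij}$. Thus stability is a condition on the right-hand side only.

\begin{definition}
Let $\A|\B$ be of type $\Sc$. Take the inclusions of $Px\in\B$ together with all inclusions $x_j\in B_i:A_{ij}$. Omit those with right-hand side $\R$, and multiply each remaining one by its weight $w_\iota$. The result is the \emph{integrated system}
\[
Rx\in\tilde b+N_\tau,\qquad N_\tau=\{z\mid z_i\in N_{\tau(i)}\text{ for all }i\}.
\]
Its row $i$ has colour $\tau(i)$. Among the rows of $R$ of each colour, choose a basis of their span with maximal volume. The chosen rows form a \emph{condensed matrix} $G$. It has $p\leq(s+1)n$ rows and the same rank $r$ as $R$.
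\end{definition}

Apart from the weights and from redundant constraints, this is the integrated system of \cite{TB}.

\subsection{Row-echelon forms and minimal paths}

\begin{definition}
A system $Qy\in\CC$ with real matrix $Q=(q_{ij})$ of rank $r$ and $\CC=(c_i+C_i)$ is in \emph{increasing row-echelon form} if $Q^{(r)}$ is unit upper triangular, the rows after the $r$-th vanish, and $C_1\subseteq\dots\subseteq C_r\neq\R$. The form is \emph{well-conditioned} if the entries of $Q$ and $(Q^{(r)})^{-1}$ are moderate. We write $\hat Q$ for the identity matrix of order $n$ with its first $r$ rows replaced by those of $Q$.
\end{definition}

In \cite{TB} it is also required that $|q_{ij}|\leq1$. For standard $n$ this implies that the form is well-conditioned.

\begin{definition}
For a basis $v_1,\dots,v_n$ of $\R^n$ and any family of neutrices $C_k$, let $\sum C_kv_k$ be the set of vectors $\sum z_kv_k$ with $z\in\R^n$ and $z_k\in C_k$ for all $k$. A set \emph{has a closed form} if it is a translate of such a set.
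\end{definition}

For a set $I$ of coloured indices, let $\nu(I)\in\N^{s+1}$ count its elements of each colour. Let $e_0,\dots,e_s$ be the unit vectors of $\N^{s+1}$. For a condensed matrix $G$ put
\[
\Delta(\nu)=\Big(\sum_{\nu(I)=\nu,\ |J|=|I|}\det(G_{I,J})^2\Big)^{1/2}.
\]
Here $\Delta(0)=1$, and an empty sum is zero.

\begin{definition}
A \emph{minimal path} is an internal sequence of colours $t_1,\dots,t_r$ such that, with $\nu_k=e_{t_1}+\dots+e_{t_k}$, we have $\Delta(\nu_k)>0$ and
\begin{equation}\label{path}
\Delta(\nu_{k-1}+e_u)\,N_{t_k}\subseteq\Delta(\nu_k)\,N_u
\qquad(1\leq k\leq r,\ 0\leq u\leq s).
\end{equation}
\end{definition}

Thus $t_k$ is the colour $u$ for which $N_u/\Delta(\nu_{k-1}+e_u)$ is smallest, and this colour is unique. Two different internal sequences have a first disagreement, so there is at most one minimal path. There may be none, because the rule is external.

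\section{Main Theorem and its range}\label{secmain}

\begin{theorem}[Main Theorem]\label{main}
Let $m,n\geq1$ be arbitrary, and let $\A|\B$ be a flexible system of type $\Sc$, where $\Sc$ is a stable scale. Let $G$ be a condensed matrix, of rank $r$.
\begin{enumerate}
\item\label{p1} The following conditions are equivalent.
\begin{enumerate}
\item[(a)] There is a minimal path.
\item[(b)] For some order of the pivots and every $b$, Gaussian elimination transforms the integrated system into a system $Qy\in\CC$ in well-conditioned increasing row-echelon form, which is $H$-equivalent to $\A|\B$.
\item[(c)] The homogeneous system is $H$-equivalent to some system of type $\Sc$ in well-conditioned increasing row-echelon form, however obtained.
\end{enumerate}
\end{enumerate}
If they hold, the order in {\rm(b)} can be chosen so that the following is true.
\begin{enumerate}\setcounter{enumi}{1}
\item\label{p2} For $1\leq k\leq r$,
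\begin{equation}\label{Ck}
C_k=\frac{\Delta(\nu_{k-1})}{\Delta(\nu_k)}\,N_{t_k}.
\end{equation}
\item\label{p3} The system is consistent if and only if $c_i\in C_i$ for all $i>r$. In that case the integrated system is equivalent to its $r$ pivot rows. Otherwise it contains $r+1$ rows without common solution.
\item\label{p4} Let $v_1,\dots,v_n$ be the columns of the upper triangular matrix $\hat Q^{-1}$. If the system is consistent, then
\begin{equation}\label{sol}
H\xi=\sum_{k\leq r}c_kv_k+\sum_{k\leq r}C_kv_k+\sum_{k>r}\R v_k ,
\end{equation}
and the first $r$ rows of $Q$ map $H\xi$ onto $\prod_{k\leq r}(c_k+C_k)$.
\item\label{p5} The last sum in \eqref{sol} is the linear part of $HM$, of dimension $n-r$. The middle sum is a bounded complement to it in $HM$, and the dimension of its span is the number of non-zero $C_k$ with $k\leq r$.
\item\label{p6} The conditions of Part \ref{p1}, the rank $r$ and each of $C_1,\dots,C_r$ are independent of the representative matrix and of $G$. Every well-conditioned increasing row-echelon form of the homogeneous system with stable neutrices has this rank and these neutrices.
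\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For a system of type $\Sc$ with $\Sc$ stable, the conditions of Part \ref{p1} hold if $r$ is standard, and also if $s\leq1$. In particular they hold for every system of finite type with standard $n$ and arbitrary $m$. For such a system one can obtain {\rm(b)} with $|q_{ij}|\leq1$.
\end{corollary}

For standard $m$ and $n$ we recover the Main Theorem of \cite{TB}, now with formula \eqref{Ck} and the invariance of every $C_k$.

We call a neutrix \emph{definable} if it is given by a bounded formula of Internal Set Theory with internal parameters, as are all the usual ones.

\begin{theorem}\label{opt}
Let $n$ be unlimited, and let $\Sc=(N_0,\dots,N_s)$ be a scale of definable neutrices. Consider all systems of type $\Sc$ in $n$ unknowns.
\begin{enumerate}
\item Each of them is $H$-equivalent, for some $H$, to a system in increasing row-echelon form if and only if $\Sc$ is stable and $s\leq1$.
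\item The solution set of each consistent one has a closed form if and only if $\Sc$ is stable and $s\leq2$.
\end{enumerate}
The counterexamples can be taken homogeneous, with real coefficients and $m\leq2n$.
\end{theorem}

The forms in Theorem \ref{opt} need not be well-conditioned or of finite type. Definability is used only to prove that the bounds on $s$ are necessary.

\begin{example}\label{ex}
Let $n$ be unlimited, and let $N$ consist of the numbers smaller in absolute value than all standard powers of $1/n$. Consider the system
\[
x_i-(x_1+\dots+x_{i-1})\in N\qquad(1\leq i\leq n),
\]
whose matrix is familiar from Wilkinson's example of exponential growth. The rule of \cite{TB} allows the diagonal pivots in their natural order. Each step is an equivalence, and the final system is $x_i\in N$ for all $i$. However $x=2^{-n}(1,2,\dots,2^{n-1})^T$ solves the original system, and $x_n=1/2\notin N$.

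With the rows in the order $2,\dots,n,1$, elimination gives
\[
x_1-x_2\in N,\qquad x_k-\tfrac12x_{k+1}\in N\quad(2\leq k<n),\qquad x_n\in2^nN .
\]
This form is correct. Up to limited factors, its first $n-1$ inclusions are row $2$ and the differences of consecutive rows among $2,\dots,n$. By stability they are equivalent to these rows. They imply $x_1-2^{2-n}x_n\in N$, so the last inclusion may replace row $1$.
\end{example}

\section{Weights and thicknesses}\label{secalg}

The first lemma replaces the members of a stable scale by positive real numbers, as far as an internal finite family of inclusions is concerned.

\begin{lemma}\label{weights}
Let $\Sc$ be stable, and let $0<\eps<1$ with $1/\eps$ moderate. Let $\F$ be an internal finite family of triples $(\lambda,t,u)$ with $\lambda\geq0$, $t\neq u$ and $\lambda N_t\subseteq N_u$. Say that $\rho\in(0,\infty)^{s+1}$ \emph{realizes} $\F$ if $\lambda\rho_t\leq\eps\rho_u$ for all these triples.
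\begin{enumerate}
\item Some $\rho$ realizes $\F$.
\item Let $\lambda\geq0$ and let $t,u$ be any colours. If $\lambda\rho_t\leq\rho_u$ for every $\rho$ realizing $\F$, then $\lambda N_t\subseteq N_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\lambda_{tu}$ be the maximum of $\lambda/\eps$ over the triples $(\lambda,t,u)$ of $\F$, or $0$ if there is none. By stability $\lambda_{tu}N_t\subseteq N_u$, and the inclusion is strict if $\lambda_{tu}>0$. If the product $\pi$ of these numbers along a closed walk through $t$ is positive, then $\pi N_t\subsetneq N_t$. Hence always $\pi<1$. Let $\rho_u$ be the largest product along a walk ending in $u$, the empty walk having product $1$. The maximum exists, since removing a closed subwalk does not decrease the product. Then $\lambda_{tu}\rho_t\leq\rho_u$.

2. If $t=u$, Part 1 gives $\lambda\leq1$. Suppose that $t\neq u$ and that the inclusion fails. Then $\lambda>0$ and $\lambda^{-1}N_u\subseteq N_t$. Add $(\lambda^{-1},u,t)$ to $\F$. Part 1 gives a $\rho$ realizing $\F$ with $\rho_u\leq\eps\lambda\rho_t<\lambda\rho_t$, a contradiction.
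\end{proof}

Let $G_\rho$ be obtained from $G$ by dividing the rows of colour $t$ by $\rho_t$. Its function $\Delta$ is $\Delta_\rho(\nu)=\Delta(\nu)\rho^{-\nu}$, in multi-index notation. Part 2 of the lemma therefore has the following consequence.

\begin{corollary}\label{transfer}
If $\Delta(\nu)>0$ and $\Delta_\rho(\nu-e_t+e_u)\leq\Delta_\rho(\nu)$ for every $\rho$ realizing $\F$, then $\Delta(\nu-e_t+e_u)N_t\subseteq\Delta(\nu)N_u$.
\end{corollary}

For $X\subseteq\R^n$ we define the \emph{$k$-th thickness} $T_k(X)$ as the set of $\lambda\in\R$ for which some subspace $E$ of dimension $n-k+1$ satisfies $\lambda x\in X$ for all unit vectors $x\in E$. It does not change when the coordinates are permuted.

\begin{proposition}\label{thick}
Let $X$ be the solution set of a homogeneous system in well-conditioned increasing row-echelon form, with stable neutrices $C_1,\dots,C_r$. Put $C_k=\R$ for $r<k\leq n$. Then $T_k(X)=C_k$ for $1\leq k\leq n$.
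\end{proposition}

\begin{proof}
We have $X=\{y\mid(\hat Qy)_j\in C_j\text{ for all }j\}$, and the entries of $\hat Q$ and $\hat Q^{-1}$ are moderate. For $\lambda\in C_k$ take $E=\{y\mid(\hat Qy)_j=0\text{ for }j<k\}$. If $y\in E$ is a unit vector and $j\geq k$, then $\lambda(\hat Qy)_j\in C_k\subseteq C_j$. So $\lambda\in T_k(X)$.

Conversely, let $E$ witness $\lambda\in T_k(X)$. By dimension, $E$ contains a unit vector $y$ with $(\hat Qy)_j=0$ for all $j>k$. Since $\|\hat Q^{-1}\|$ is moderate, some $(\hat Qy)_j$ with $j\leq k$ has a moderate reciprocal. From $\lambda(\hat Qy)_j\in C_j\subseteq C_k$ we get $\lambda\in C_k$.
\end{proof}

\section{Elimination strategy}\label{secstrat}

In Sections \ref{secstrat}--\ref{secproof} the system is of type $\Sc$, and $\Sc$ is stable.

\subsection{Reduction to real coefficients}

The first part of the next lemma extends \cite[Theorem 5.1]{TB}.

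\begin{lemma}\label{integ}
\begin{enumerate}
\item The system $\A|\B$ is equivalent to its integrated system.
\item Every row of $R$ is a combination, with coefficients in $[-1,1]$, of the at most $n$ rows of $G$ of the same colour.
\item We have $M=\{x\mid(Gx)_i\in N_{\tau(i)}\text{ for every row $i$ of }G\}$, and the linear part of $M$ is $\ker G$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $x$ be a solution. Then $Px\in\B$, and varying one entry of $P$ shows that $A_{ij}x_j\subseteq B_i$. Conversely, assume these conditions and let $P'$ be a representative matrix. Then $((P'-P)x)_i$ is an internal sum of $n$ elements of $B_i$, so it lies in $B_i$.

2. By Cramer's rule, the absolute value of a coefficient is the factor by which the volume changes when the given row replaces a row of the chosen basis. By maximality it is at most $1$.

3. The description of $M$ follows from Parts 1 and 2. The linear part is $\ker G$ because no $N_t$ equals $\R$.
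\end{proof}

\subsection{Nested minors}

For probability measures on the subsets of a finite set, write $\mu\preceq\mu'$ if there are random sets $X\subseteq X'$ with laws $\mu$ and $\mu'$. By Strassen's theorem \cite{Str} this is the usual stochastic order. We need two known results.

\begin{theorem}\label{dom}
\begin{enumerate}
\item {\rm\cite[Proposition 3.5 and Theorem 4.19]{BBL}} Let $G$ be a real matrix of rank $r$, and let $\mu_k$ be the probability on sets $I$ of $k$ rows which is proportional to $\vol(G_I)^2$. Then $\mu_{k-1}\preceq\mu_k$ for $1\leq k\leq r$.
\item {\rm\cite[Theorem 6.2]{Lyons}} For a subspace $E\subseteq\R^n$ with a basis given by the rows of a $k\times n$ matrix $W$, let $\mu^E(J)=\det(W_{[k],J})^2/\det(WW^T)$ for $|J|=k$. If $E\subseteq E'$, then $\mu^E\preceq\mu^{E'}$.
\end{enumerate}
\end{theorem}

In Part 1, the measure proportional to $\vol(G_I)^2$ on all sets of rows is determinantal, with kernel $GG^T(1+GG^T)^{-1}$. It is therefore strongly Rayleigh, and the cited theorem compares the successive levels of such a measure.

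\begin{corollary}\label{chain}
For a real matrix $G$ of rank $r$ there is a random chain $(I_k,J_k)_{0\leq k\leq r}$ with $|I_k|=|J_k|=k$, increasing in both components, such that for each $k$ the probability of $(I_k,J_k)=(I,J)$ is proportional to $\det(G_{I,J})^2$.
\end{corollary}

\begin{proof}
Compose the couplings of Part 1 to obtain $(I_k)$. Given this chain, the row spaces of the $G_{I_k}$ are nested, and we compose the couplings of Part 2 to obtain $(J_k)$. The conditional probability of $J_k=J$ is $\det(G_{I_k,J})^2/\vol(G_{I_k})^2$, which gives the claim.
\end{proof}

\subsection{Choice of the pivots}

If the first $r$ leading minors of a matrix of rank $r$ are non-zero, Gaussian elimination writes it as $LDQ$. Here $L=(l_{ij})$ has $r$ columns, with $L^{(r)}$ unit lower triangular, $D$ is the diagonal matrix of the pivots $d_1,\dots,d_r$, and $Q$ has $r$ rows, with $Q^{(r)}$ unit upper triangular. In such factorizations we leave out the zero rows of $Q$.

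\begin{proposition}\label{pivots}
Let $t_1,\dots,t_r$ be a minimal path. The rows and columns of $G$ can be ordered so that row $k$ has colour $t_k$ for $k\leq r$, and $G=LDQ$ with the following properties.
\begin{enumerate}
\item The entries of $Q$ and $(Q^{(r)})^{-1}$ are moderate.
\item If $\lambda$ is the $(i,j)$ entry of $L$ or of $(L^{(r)})^{-1}$, then $\lambda N_{\tau(j)}\subseteq N_{\tau(i)}$.
\item The neutrices $C_k=N_{t_k}/d_k$ satisfy \eqref{Ck}, and $C_1\subseteq\dots\subseteq C_r$.
\end{enumerate}
\end{proposition}

\begin{proof}
We show first that a random chain is likely to follow the path. Put $\eps=1/(2n(s+1))$. By \eqref{path}, Lemma \ref{weights} applies to the family $\F$ of triples
\[
\big(\Delta(\nu_{k-1}+e_u)/\Delta(\nu_k),\ t_k,\ u\big)\qquad(1\leq k\leq r,\ u\neq t_k).
\]
Let $\rho$ realize $\F$. Then $\Delta_\rho(\nu_{k-1}+e_u)\leq\eps\Delta_\rho(\nu_k)$ for $u\neq t_k$. Take the random chain of Corollary \ref{chain} for $G_\rho$. The probability of $\nu(I_k)=\nu$ is proportional to $\Delta_\rho(\nu)^2$. If $k$ is the first index with $\nu(I_k)\neq\nu_k$, then $\nu(I_k)=\nu_{k-1}+e_u$ for some $u\neq t_k$. For given $k$ this has probability at most $s\eps^2$. Hence
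\begin{equation}\label{follow}
\Pr\big(\nu(I_k)=\nu_k\text{ for all }k\big)\geq1-ns\eps^2\geq\tfrac34 .
\end{equation}
In particular $\Delta_\rho(\nu)\leq\Delta_\rho(\nu_k)$ for every $\nu$ with coordinate sum $k$. This holds for each $\rho$ realizing $\F$, so Corollary \ref{transfer} gives
\begin{equation}\label{exch}
\Delta(\nu_k-e_t+e_u)\,N_t\subseteq\Delta(\nu_k)\,N_u\qquad\text{for all }k,t,u.
\end{equation}

Next we select one chain. Fix $\rho$. For $|I|=|J|$ put $h(I,J)=|\det G_{I,J}|/\Delta(\nu(I))$, with $0/0=0$. This number is the same for $G$ and $G_\rho$, so the chain passes through $(I,J)$ with probability at most $h(I,J)^2$. The sum of $h^2$ over the pairs with a given $\nu(I)$ is at most $1$. Hence its sum over all pairs is at most $(n+1)^{s+1}$.

Call $(I,J)$ and $(I',J')$ \emph{neighbours} if $|I\mathbin{\triangle}I'|\leq2$ and $|J\mathbin{\triangle}J'|\leq2$. A pair has at most $(p+1)^2(n+1)^2$ neighbours. Let $\kappa=2(p+1)(n+1)^{(s+3)/2}$, which is moderate. Call $(I,J)$ \emph{bad} if $h(I',J')>\kappa h(I,J)$ for some neighbour. The probability that the chain meets a bad pair is at most
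\[
\sum_{(I,J)\text{ bad}}h(I,J)^2\leq\kappa^{-2}(p+1)^2(n+1)^2(n+1)^{s+1}=\tfrac14 .
\]
By \eqref{follow}, some chain of positive probability follows the path and meets no bad pair. Order the rows and columns so that it is $([k],[k])_k$. Then $\delta_k=\det G^{(k)}\neq0$ for $0\leq k\leq r$, and
\begin{equation}\label{good}
\frac{|\det G_{I,J}|}{|\delta_k|}\leq\kappa\,\frac{\Delta(\nu(I))}{\Delta(\nu_k)}
\quad\text{for all neighbours $(I,J)$ of $([k],[k])$.}
\end{equation}

We now verify the three properties. We have $d_k=\delta_k/\delta_{k-1}$. By Cramer's rule the non-trivial entries of the triangular factors are, up to sign,
\begin{align*}
l_{ik}&=\frac{\det G_{[k-1]\cup\{i\},[k]}}{\delta_k},&
\big((L^{(r)})^{-1}\big)_{k+1,j}&=\frac{\det G_{[k+1]\setminus\{j\},[k]}}{\delta_k},\\
q_{ki}&=\frac{\det G_{[k],[k-1]\cup\{i\}}}{\delta_k},&
\big((Q^{(r)})^{-1}\big)_{j,k+1}&=\frac{\det G_{[k],[k+1]\setminus\{j\}}}{\delta_k},
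\end{align*}
where $j\leq k<i$. By \eqref{good} the entries in the second line are at most $\kappa$ in absolute value, which is Part 1. In the first line, the row of $G^{(k)}$ given by the second index of the entry is exchanged for the row given by its first index. If these rows have colours $t$ and $u$, the entry is at most $\kappa\Delta(\nu_k-e_t+e_u)/\Delta(\nu_k)$ in absolute value. Part 2 follows from \eqref{exch}.

Consecutive pairs of the chain are neighbours. Applying \eqref{good} in both directions gives
\[
\kappa^{-1}\frac{\Delta(\nu_k)}{\Delta(\nu_{k-1})}\leq|d_k|\leq\kappa\,\frac{\Delta(\nu_k)}{\Delta(\nu_{k-1})},
\]
and \eqref{Ck} follows by stability. Finally let $k<r$ and $\theta=\Delta(\nu_{k-1}+e_{t_{k+1}})/\Delta(\nu_{k-1})$. After $k-1$ elimination steps, the entry of row $k+1$ in column $j\geq k$ is
\[
g_j=\det G_{[k-1]\cup\{k+1\},\,[k-1]\cup\{j\}}\,/\,\delta_{k-1}.
\]
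By \eqref{good} we have $|g_j|\leq\kappa\theta$. So $|d_{k+1}|=|g_{k+1}-g_kq_{k,k+1}|\leq2\kappa^2\theta$. Formulas \eqref{Ck} and \eqref{path} give $\theta C_k\subseteq N_{t_{k+1}}$. Hence $d_{k+1}C_k\subseteq N_{t_{k+1}}$, that is, $C_k\subseteq C_{k+1}$.
\end{proof}

\section{Necessity of a minimal path}\label{secnec}

\begin{proposition}\label{nec}
Let $Q$ be a matrix with independent rows, such that the ratio $\chi$ of its largest to its smallest singular value is moderate. Let $(t_k)$ and $(d_k)$ be internal sequences of colours and of positive numbers. Suppose that the neutrices $N_{t_k}/d_k$ increase and that
\begin{equation}\label{rep}
M=\{x\mid d_k(Qx)_k\in N_{t_k}\text{ for all }k\}.
\end{equation}
Then $(t_k)$ is a minimal path.
\end{proposition}

\begin{proof}
Comparing linear parts, we get $\ker Q=\ker G$. So $Q$ has $r$ rows, and $G=LDQ$ for some $p\times r$ matrix $L$, where $D$ has diagonal $(d_k)$. In this proof $L$ and $Q$ need not be triangular. Since $DQ$ is onto, Lemma \ref{integ} and \eqref{rep} give
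\begin{equation}\label{box}
(Lz)_i\in N_{\tau(i)}\text{ for all }i\iff z_k\in N_{t_k}\text{ for all }k .
\end{equation}
Give the index $k\in[r]$ the colour $t_k$. Denote by $L_{tu}$, $D_u$ and $Q_u$ the blocks determined by the colours.

We first normalize the diagonal blocks of $L$. Let $z$ be a unit vector supported on the colour $u$. Applying \eqref{box} to its multiples gives $N_u=\min_t N_t/\|L_{tu}z\|$. By the definition of a scale, the minimum is attained at $t=u$, and $L_{uu}z\neq0$. Hence the smallest and largest values $\alpha,\beta$ of $\|L_{uu}z\|$ are positive and satisfy $\alpha N_u=\beta N_u=N_u$.

Take a singular value decomposition $L_{uu}D_u=U_uD'_uW_u$, where $U_u$ has orthonormal columns, $W_u$ is orthogonal, and the diagonal entries of $D'_u$ are arranged in the same order as those of $D_u$. By the minimax principle $\alpha\leq d'_k/d_k\leq\beta$, so $N_u/d'_k=N_u/d_k$. Also $\|D'_uW_uy\|=\|L_{uu}D_uy\|$ lies in $N_u$ if and only if $\|D_uy\|$ does. We may therefore replace each $D_u$ by $D'_u$ and each $Q_u$ by $W_uQ_u$, without affecting the hypotheses. Then \eqref{box} holds for the new matrix $L$, whose diagonal blocks are the $U_u$. Write $L=U+L'$, where $U$ consists of these blocks.

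Put $\eps=1/(10np\chi)$. Let $\F$ consist of the triples $(|l_{ij}|,t_j,\tau(i))$ with $t_j\neq\tau(i)$, and the triples $(d_j/d_i,t_i,t_j)$ with $i<j$ and $t_i\neq t_j$. Lemma \ref{weights} applies, by \eqref{box} and because the neutrices increase. Let $\rho$ realize $\F$, and let $D_\rho$ have diagonal entries $\tilde d_k=d_k/\rho_{t_k}$. Then $G_\rho=(U+L'_\rho)D_\rho Q$, where the entries of $L'_\rho$ are at most $\eps$ in absolute value. With $E=L'_\rho U^T$ we obtain
\[
G_\rho=(1+E)\,UD_\rho Q,\qquad\|E\|\leq p\eps,\qquad
\tilde d_j\leq\eps\tilde d_i\quad(i<j,\ t_i\neq t_j).
\]

Fix $k\in[r]$. For $K\subseteq[r]$ with $|K|=k$ put $\omega(K)=\vol(Q_K)\prod_{j\in K}\tilde d_j$, and let $\Omega=(\sum_K\omega(K)^2)^{1/2}>0$. If $\nu(K)\neq\nu_k$, there are $i\in[k]\setminus K$ and $j\in K\setminus[k]$ of different colours. Let $K'$ be $K$ with $j$ replaced by $i$. The distance from a row of $Q$ to the span of any set of other rows lies between the extreme singular values of $Q$. Hence $\omega(K)\leq\eps\chi\,\omega(K')$. Each $K'$ arises from at most $n^2$ sets $K$, so
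\begin{equation}\label{off}
\sum_{\nu(K)\neq\nu_k}\omega(K)^2\leq(n\eps\chi\Omega)^2\leq(\Omega/10)^2 .
\end{equation}

Write $\Lambda^k$ for the matrix of minors of order $k$, which is multiplicative by the Cauchy--Binet formula. Row $K$ of $\Lambda^k(D_\rho Q)$ has norm $\omega(K)$. The matrix $\Lambda^kU$ has orthonormal columns, and its $(I,K)$ entry vanishes unless $\nu(I)=\nu(K)$. So $\Lambda^k(UD_\rho Q)$ has Frobenius norm $\Omega$, and by \eqref{off} its rows with $\nu(I)\neq\nu_k$ together have norm at most $0.1\,\Omega$. Moreover
\[
\|\Lambda^k(1+E)-1\|\leq(1+p\eps)^k-1\leq e^{0.1}-1<0.11 .
\]
It follows that $\Delta_\rho(\nu_k)\geq0.79\,\Omega$, while $\Delta_\rho(\nu)\leq0.21\,\Omega$ for every other $\nu$ with coordinate sum $k$. Thus $\Delta(\nu_k)>0$. Since $\rho$ was any vector realizing $\F$, Corollary \ref{transfer} with $\nu=\nu_k$ and $t=t_k$ gives \eqref{path}.
\end{proof}

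\section{Proof of the Main Theorem}\label{secproof}

\begin{proof}[Proof of Theorem \ref{main}]
\ref{p1}. Assume (a). Order $G$ as in Proposition \ref{pivots}, place the other rows of $R$ after those of $G$, and let $y=Hx$ be the reordered unknowns. By Lemma \ref{integ}.2 the factorization extends to $R=LDQ$, and $l_{ij}N_{\tau(j)}\subseteq N_{\tau(i)}$ holds for the new rows too. Let $L''$ be the part of $L$ below $L^{(r)}$, and put
\[
\hat L=\begin{pmatrix}L^{(r)}&0\\L''&1\end{pmatrix},\qquad
\hat L^{-1}=\begin{pmatrix}1&0\\-L''&1\end{pmatrix}
\begin{pmatrix}(L^{(r)})^{-1}&0\\0&1\end{pmatrix}.
\]
Each of the three block matrices has at most $n+1$ non-zero entries in a row, and its $(i,j)$ entry maps $N_{\tau(j)}$ into $N_{\tau(i)}$. So each maps $N_\tau$ into itself, whatever the number of rows. Therefore
\[
Ry-\tilde b\in N_\tau\iff\begin{pmatrix}DQ\\0\end{pmatrix}y-\hat L^{-1}\tilde b\in N_\tau .
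\]
The system on the right is the result of Gaussian elimination. Divide its row $k$ by $d_k$ for $k\leq r$. By Proposition \ref{pivots} and Lemma \ref{integ}.1 we obtain (b). Taking $b=0$ shows that (b) implies (c). Proposition \ref{nec}, applied to the non-zero rows of $QH$, shows that (c) implies (a).

\ref{p2}. This is Part 3 of Proposition \ref{pivots}.

\ref{p3}. The first $r$ rows of $Qy\in\CC$ are always solvable, and row $i>r$ reads $0\in c_i+C_i$. This gives the criterion. The equivalence in Part \ref{p1} remains valid, with the same proof, if we keep only the rows $1,\dots,r$, or these rows and one row $i>r$. This gives the other two assertions.

\ref{p4}. In the coordinates $z=\hat Qy$ a consistent system reads $z_k\in c_k+C_k$ for $k\leq r$, and the other coordinates are free.

\ref{p5}. In the same coordinates $HM$ is $C_1\times\dots\times C_r\times\R^{n-r}$. The first $r$ factors are contained in $C_r\neq\R$, which gives the linear part and the boundedness. The non-zero $C_k$ are those with $t_k\neq0$. They are indexed by an internal set and all contain the first of them, so the middle sum spans the same space as the corresponding $v_k$.

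\ref{p6}. Condition (c) involves only $M$ and $\Sc$. By Proposition \ref{thick}, in any form as in the statement the rank is the number of $k$ with $T_k(M)\neq\R$, and $C_k=T_k(M)$ for these $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\Delta(\nu)>0$ and $\nu$ has coordinate sum less than $r$, some $\Delta(\nu+e_u)$ is positive, because an independent set of rows can be extended. So the rule \eqref{path} can always be continued by one step. For standard $r$, External induction yields a sequence of standard length, which is internal. For $s\leq1$ the rule says: take colour $0$ if $\Delta(\nu+e_0)>0$, and colour $1$ otherwise. This rule is internal, and ordinary induction applies.

For standard $n$ we may also use the pivot rule of \cite{TB}. Divide each remaining non-zero row by an entry of largest absolute value, and pivot on that entry in a row with smallest neutrix. Such a row exists for any $m$, since within each colour we minimize over an internal finite set of weights. The multipliers are at most $1$ in absolute value, so the step is an equivalence. The new entries are at most $2$ in absolute value, so the next pivot row has a neutrix containing the present one. External induction gives (b) with $|q_{ij}|\leq1$.
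\end{proof}

\section{On optimality}\label{secopt}

In this section $n$ is unlimited. We start with the remaining positive result.

\begin{proposition}\label{two}
If $\Sc$ is stable and $s\leq2$, the solution set of every consistent system of type $\Sc$ has a closed form.
\end{proposition}

\begin{proof}
Let $G_t$ consist of the rows of $G$ of colour $t$, and ignore absent colours. By Lemma \ref{integ} the solution set is a translate of
\[
M=\{x\in\ker G_0\mid\|G_1x\|\in N_1,\ \|G_2x\|\in N_2\}.
\]
Two positive semidefinite quadratic forms can be diagonalized simultaneously. So $\ker G_0$ has a basis $(v_k)$ with $\|G_t\sum z_kv_k\|^2=\sum z_k^2\|G_tv_k\|^2$ for $t=1,2$. By stability $M=\sum C_kv_k$, with $C_k=(N_1/\|G_1v_k\|)\cap(N_2/\|G_2v_k\|)$. Complete $(v_k)$ to a basis of $\R^n$, with $C_k=\{0\}$ for the added vectors.
\end{proof}

\subsection{An unstable neutrix}

Let $W$ be the Hartley matrix, with entries $n^{-1/2}(\cos(2\pi jk/n)+\sin(2\pi jk/n))$. It is orthogonal, and its entries are at most $\sqrt{2/n}$ in absolute value.

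\begin{proposition}\label{unstable}
Let $N$ be a neutrix. If the solution set $M$ of the system $x_i\in N$, $(Wx)_i\in N$ $(1\leq i\leq n)$ has a closed form, then $N$ is stable.
\end{proposition}

\begin{proof}
Let $P=\binom{1}{W}$, so that $M=\{x\mid\|Px\|_\infty\in N\}$. Since $0\in M$, we have $M=\sum C_kv_k$. Normalize $\|Pv_k\|_\infty=1$. Then $C_k=\{\lambda\mid\lambda v_k\in M\}=N$. For the matrix $V$ with columns $v_k$ it follows that $\|PVz\|_\infty\in N$ if and only if $\|z\|_\infty\in N$. Let $\alpha$ be the maximum of $\|PVz\|_\infty/\|z\|_\infty$ over $z\neq0$, and $\beta$ the maximum of its reciprocal. Both are attained, so $\alpha N\subseteq N$ and $\beta N\subseteq N$.

By the Hahn--Banach theorem, applied to each coordinate, $PV$ has a left inverse $Z$ whose rows have $\ell^1$-norm at most $\beta$. The matrix $\Pi=PVZ$ has order $2n$ and trace $n$, and its rows have $\ell^1$-norm at most $\alpha\beta$. The matrix $S=\left(\begin{smallmatrix}0&W^T\\W&0\end{smallmatrix}\right)$ satisfies $SP=P$, hence $S\Pi=\Pi$. Therefore
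\[
n=\tr(S\Pi)\leq\sqrt{2/n}\cdot2n\,\alpha\beta .
\]
So $n\leq8(\alpha\beta)^2$, and $nN\subseteq N$.
\end{proof}

\subsection{Two and three neutrices}

For distinct non-zero members $N,N'$ of a scale put $\Gamma(N,N')=\{\lambda>0\mid\lambda N\subseteq N'\}$. This is a non-empty proper initial segment of $(0,\infty)$. It is invariant under doubling, so it has no maximum. We write $N\to N'$ if it has a cofinal subset of standard size. The next lemma is an instance of the known dichotomy for definable cuts, see \cite{KR}. We include the argument.

\begin{lemma}\label{cut}
If $N$ and $N'$ are definable, then $N\to N'$ or $N'\to N$.
\end{lemma}

\begin{proof}
By Nelson's reduction algorithm \cite{Nelson}, \cite{KR}, the definable set $\Gamma=\Gamma(N,N')$ has the form $\bigcup_a Y_a$ with $Y_a=\bigcap_bX_{ab}$, where the $X_{ab}\subseteq(0,\infty)$ are internal and the indices range over sets of standard size. If every $Y_a$ has an upper bound in $\Gamma$, Standard Size Choice gives a cofinal set of such bounds, and $N\to N'$.

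Otherwise some $Y_a$ is cofinal in $\Gamma$. Let $\lambda>0$ lie outside $\Gamma$. By Saturation, an intersection $X$ of a standard finite number of the $X_{ab}$ misses $[\lambda,\infty)$. Then $\sup X\leq\lambda$, and $\sup X\notin\Gamma$ because it bounds $\Gamma$. These suprema form a coinitial subset of $(0,\infty)\setminus\Gamma$ of standard size. Their reciprocals are cofinal in $\Gamma(N',N)$.
\end{proof}

If $N\to N'$ and $h\in\N$ is unlimited, Saturation provides an internal set $\Lambda\subseteq(0,\infty)$ with at most $h$ elements, containing a cofinal subset of $\Gamma(N,N')$ of standard size. We call $\Lambda$ a \emph{grid} for $\Gamma(N,N')$. The non-empty set $\Lambda\cap\Gamma(N,N')$ has no maximum, so it is external.

\begin{proposition}\label{noechelon}
Let $N\to N'$, and let $\{\lambda_1,\dots,\lambda_{n-1}\}$ be a grid for $\Gamma(N,N')$, repetitions being allowed. The system $x_j\in\lambda_jN$ $(j<n)$, $x_n\in N'$ is not $H$-equivalent to a system in increasing row-echelon form, for any $H$.
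\end{proposition}

\begin{proof}
Write the system as $x_j\in B_j$. Suppose that $HM=\{y\mid(\hat Qy)_k\in C_k\text{ for all }k\}$, where $y_k=x_{\pi(k)}$, the $C_k$ increase, and $C_k=\R$ beyond the rank. Consider the set of $k$-th coordinates of the vectors $y\in HM$ with $y_{k+1}=\dots=y_n=0$. It equals $B_{\pi(k)}$. It also equals $C_k$, because $\hat Q$ is unit upper triangular. So the internal permutation $\pi$ sorts the $B_j$. Then $\lambda_j\in\Gamma(N,N')$ if and only if $\pi^{-1}(j)<\pi^{-1}(n)$. This condition is internal, a contradiction.
\end{proof}

\begin{proposition}\label{three}
If $\Sc$ is a stable scale of definable neutrices with $s\geq3$, there is a homogeneous system of type $\Sc$, with real coefficients and $m\leq2n$, whose solution set has no closed form.
\end{proposition}

\begin{proof}
Every tournament on three vertices has a directed path through all of them. By Lemma \ref{cut} we may thus assume $N_1\to N_2\to N_3$. Let $\Lambda$ and $\Lambda'$ be grids for $\Gamma=\Gamma(N_1,N_2)$ and $\Gamma'=\Gamma(N_2,N_3)$, each with at most $\sqrt{n/2}$ elements. To each $g=(\lambda,\lambda')\in\Lambda\times\Lambda'$ assign its own two unknowns $x,y$ and the inclusions
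\[
\ell_1=x\in B^g_1=\lambda N_1,\qquad \ell_2=y\in B^g_2=N_2,\qquad \ell_3=x+y\in B^g_3=N_3/\lambda'.
\]
Let $M_g\subseteq\R^2$ be their solution set. The remaining unknowns are free.

Suppose that $M=\sum C_iv_i$. The $n$ coordinate projections of the basis $(v_i)$ preserve $M$. Restrict them to the plane of $g$, and compose with the coordinate projection onto that plane. We obtain $2\times2$ matrices $T_{g,i}$ of rank at most one, which preserve $M_g$, depend internally on $(g,i)$, and satisfy $\sum_iT_{g,i}=1$.

Put $u_1=(0,1)^T$, $u_2=(1,0)^T$ and $u_3=(1,-1)^T$. Then $\ell_k(u_k)=0$, and $|\ell_j(u_k)|=1$ for $j\neq k$. Let $\eta=1/(4n)$. Suppose that a singular matrix $T=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ satisfies $|\ell_k(Tu_k)|<\eta$ for $k=1,2,3$. Then $|b|,|c|<\eta$, $|a-d|<3\eta$ and $|ad|=|bc|<\eta^2$, whence $|a|<4\eta=1/n$. The $T_{g,i}$ sum to the identity, so they cannot all have this property. Let $k(g)$ be the least $k$ such that $|\ell_k(T_{g,i}u_k)|\geq\eta$ for some $i$. The map $g\mapsto k(g)$ is internal.

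We claim that $B^g_{k(g)}$ is not the smallest of the three distinct neutrices $B^g_j$. Otherwise put $k=k(g)$, and take $\theta\notin B^g_k$ belonging to the other two. Then $\theta u_k\in M_g$, so $\theta\ell_k(T_{g,i}u_k)\in B^g_k$ for all $i$. Stability gives $\theta\in B^g_k$, which is absurd.

If $g\in\Gamma\times\Gamma'$, the smallest neutrix is $B^g_1$, so $k(g)\neq1$. Apply Saturation to the cofinal sets of standard size contained in the grids. We obtain $(\lambda_0,\lambda'_0)\in\Lambda\times\Lambda'$ such that $\lambda_0$ bounds $\Gamma$, $\lambda'_0$ bounds $\Gamma'$, and $k(\lambda,\lambda')\neq1$ at all grid points with $\lambda\leq\lambda_0$ and $\lambda'\leq\lambda'_0$. In particular $\lambda_0\notin\Gamma$.

Consider $g=(\lambda_0,\lambda')$ with $\lambda'\in\Lambda'$ and $\lambda'\leq\lambda'_0$. If $\lambda'\in\Gamma'$, the smallest neutrix is $B^g_2$, so $k(g)=3$. If $\lambda'\notin\Gamma'$, it is $B^g_3$, so $k(g)=2$. Hence
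\[
\Lambda'\cap\Gamma'=\{\lambda'\in\Lambda'\mid\lambda'\leq\lambda'_0,\ k(\lambda_0,\lambda')=3\}
\]
is internal, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
The conditions are sufficient by Corollary \ref{cor} and Proposition \ref{two}. A consistent system in increasing row-echelon form has a closed form, with the columns of $\hat Q^{-1}$ as basis. So Proposition \ref{unstable} shows that stability is necessary in both parts. The bound $s\leq1$ in Part 1 is necessary by Lemma \ref{cut} and Proposition \ref{noechelon}, and the bound $s\leq2$ in Part 2 by Proposition \ref{three}.
\end{proof}

\end{document}
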